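# A SQUARE ROOT LAW FOR WEIGHTED ENSEMBLE SAMPLING WITH LOCALLY MIXING BINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted ensemble computes steady-state averages by resampling weighted replicas of a Markov chain inside bins. We ask how many replicas each bin needs. Suppose there are $n$ bins, resampling is multinomial, and the chain mixes locally: transition laws from the same bin are comparable, and holding probabilities and nonzero bin-to-bin probabilities are bounded below. We prove that with $m$ replicas per occupied bin, the long-time variance exceeds its large-population prediction by a factor of at most $C\exp(Cn/m^2)$. The constant depends only on the local mixing condition, not on the mixing time or on rarity. The exponent is sharp. For birth–death chains started at the foot of a uniformly steep barrier, with one state per bin, every fixed allocation of $mn$ replicas misses the optimal variance by a factor of at least $c\exp(cn/m^2)$. When $m\ll\sqrt n$, a typical run also underestimates the rate for an exponentially long time. On the same chains, the weight-dependent allocation of Aristoff and Zuckerman, with the exact value function, is optimal up to a constant once $m$ exceeds a constant. For such fixed $m$, its gain over uniform allocation is exponential in $n$, although large-population theory predicts a bounded gain.

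**Key words.** Markov chains, weighted ensemble, resampling, steady state, rare events, relative error, directed polymers

**AMS subject classifications.** 65C05, 65C35, 65C40, 60J22, 60K37

## 1. Introduction

Weighted ensemble (WE), introduced by Huber and Kim [10], estimates small steady-state probabilities and long mean first passage times. State space is cut into bins, and weighted replicas of a Markov chain are split and merged so that even very unlikely bins stay populated. The number of replicas, or particles, kept in each bin is called the allocation.

Building on [1], Aristoff and Zuckerman [4] proposed making the allocation proportional to the current weight of a bin times a value function. They also proposed a *synthetic variance* that predicts the error of a run by replacing the random bin weights with their steady-state values. Aristoff [2] proved an ergodic theorem and exact variance formulas. Those formulas contain the second moments of the bin weights, which are unknown. Webber, Aristoff and Simpson [19] found the smallest possible long-time variance, and showed that it can be approached when the number of particles is large enough. They give no quantitative bound on that number.

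In practice the number is small. The protein folding simulations of [17] use 54 bins with 4 particles each, and variation between runs is the main difficulty reported there. The strategy of [3, 17] keeps a fixed number of particles per bin, and places the bins so that this matches the optimal allocation in the large-population limit. To our knowledge, it has not been shown for any broad class of metastable chains that WE with a fixed allocation and polynomially many particles has polynomial relative variance.

We prove such a bound and find the population at which it breaks down. Let $n$ be the number of bins and $m$ the number of particles per bin.

- Under a local mixing condition, and with multinomial resampling, the synthetic variance underestimates the long-time variance by a factor of at most $Ce^{Cn/m^2}$. It is asymptotically correct when $m\gg\sqrt n$ (Theorems 3 and 4). The chain may be nonreversible and have any number of metastable states. The bin-to-bin dynamics need not be Markovian.
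- For birth–death chains climbing a uniformly steep barrier, a factor $ce^{cn/m^2}$ is lost by *every* unbiased scheme that obeys preassigned caps, averaging $m$, on the number of particles at each state (Theorem 5).
- On the same chains, the rule of [4] with the exact value function loses only a constant factor, with a bounded average number of particles per bin (Theorem 6).

Thus, on a barrier, a fixed allocation needs order $n^{3/2}$ particles to be nearly optimal, while order $n$ suffices for the rule of [4]. The difference comes from the rule's use of the *current* bin weights.

Relative error bounds that do not depend on rarity are known for methods that estimate a matrix and solve a linear system, such as umbrella sampling [8, 13] and temporal difference learning [6]. They rest on entrywise perturbation bounds of the kind in [15, 18]. Our estimate (11) is of this type, and Section 5.3 is inspired by O'Cinneide's theorem [15]. Used alone, such bounds would require $m$ of order $n$. Linear requirements also appear in finite-horizon sequential Monte Carlo [5]. The square root comes from the estimates (12) and (17).

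We also use Nummelin splitting [14], a quantitative form of the zero–two law [16], and the two-point motion familiar from flows of kernels [12]. The lower bound adapts the fractional moment and change of measure method for directed polymers and random walks in random environments [7, 11, 20]. The exponent $1/m^2$ corresponds to the fourth power of the inverse temperature in [11].

Section 2 describes the algorithm. Section 3 states the assumption and the general bounds, and Section 4 states the results on mean first passage times. The proofs are in Section 5.

## 2. Algorithm

Let $K$ be a Markov kernel on a standard Borel space, with stationary distribution $\mu$. The space is partitioned into $n$ nonempty bins $B_r$, with indicator functions $1_r$. Functions are assumed bounded and measurable. Generation $t$ consists of particles $\xi_t^j$ with weights $\omega_t^j$. We write

$$
\eta_t=\sum_j\omega_t^j\delta_{\xi_t^j},\qquad \omega_t(r)=\eta_t(B_r),\qquad \theta_T=\frac1T\sum_{t=1}^T\eta_t(f).
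$$

Bin $r$ is *occupied* if $\omega_t(r)>0$. The WE estimate of $\mu(f)$ is $\theta_T$.

### 2.1. Selection and mutation

**Algorithm 1.** Fix deterministic initial particles with positive weights summing to 1. For $t=0,1,2,\dots$:

*Allocation.* Choose an integer $N_t(r)\ge1$ for each occupied bin. The choice may depend on the past and may be randomized.

*Selection.* In each occupied bin, draw $N_t(r)$ children independently from the particles there, with probabilities proportional to their weights. Give each child the weight $\omega_t(r)/N_t(r)$.

*Mutation.* Move the children independently by $K$, keeping their weights, to obtain generation $t+1$.

This is multinomial resampling. If each bin is a single state, it is equivalent to the systematic resampling of [4].

### 2.2. Allocation rules

Write $\mu(r)=\mu(B_r)$, and let $\nu_r=\mu(\,\cdot\mid B_r)K$. Let $h$ solve the Poisson equation $h-Kh=f-\mu(f)$. The exact value function is

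$$
v(r)=\operatorname{Var}_{\nu_r}(h)^{1/2}.
$$

An allocation is *fixed* if $N_t(r)=N(r)$ whenever bin $r$ is occupied. It is *uniform* if moreover $N(r)=m$ for all $r$. The synthetic variance of a fixed allocation is

$$
\sigma^2_{\rm syn}=\sum_r\frac{\mu(r)^2v(r)^2}{N(r)}.
$$

This is the formula of [4], with exact quantities in place of those from a Markov model.

The *optimized* allocation of [4] has $N\ge n$ particles in total. It gives one to each occupied bin, and shares out the rest in proportion to $\omega_t(r)v(r)$, with rounding errors smaller than 1. In particular,

$$
N_t(r)\ge (N-n)\frac{\omega_t(r)v(r)}{\sum_s\omega_t(s)v(s)}. \tag{1}
$$

### 2.3. Origin of the square root

The following picture is heuristic and is not used in the proofs. Follow two ancestral lines backward from the top of a barrier. They descend for about $n$ steps. Their separation behaves like a random walk, so they share a bin about $\sqrt n$ times, and each time they share a particle with probability $1/m$. The weight at the top therefore has relative variance about $\sqrt n/m$, as long as this is small. For smaller $m$, each stretch of $m^2$ bins multiplies the second moment by a constant. Rule (1) limits this compounding by sending extra particles to any bin that has become too heavy.

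## 3. Mathematical framework

### 3.1. Local mixing

**Assumption 2.** There is $\kappa\in(0,1/2]$ such that:

(a) $K(x,\cdot)\ge\kappa K(x',\cdot)$ whenever $x$ and $x'$ lie in the same bin;

(b) for $x\in B_r$, we have $K(x,B_r)\ge\kappa$, and each $K(x,B_s)$ is either $0$ or at least $\kappa$;

(c) every bin can be reached from every other bin.

These conditions give $K^n(x,B_r)\ge\kappa^n$ for all $x$ and $r$. With (a), this implies Doeblin's condition. So $\mu$ is unique, $\mu(r)\ge\kappa^n$, and both $K$ and $K\otimes K$ are uniformly ergodic. The mixing time and the numbers $1/\mu(r)$ can be exponentially large in $n$.

**Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$.** Their values may change, and $a\asymp b$ means $cb\le a\le Cb$.

With one state per bin, Assumption 2 covers every irreducible finite chain whose holding probabilities and nonzero transition probabilities are at least $\kappa$.

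It also covers diffusions resampled at exit times. Consider $dY=F(Y)\,dt+\sqrt{2/\beta}\,dB$ on the unit torus in dimension $d$, where $F$ is smooth, $|F|\le1$, and $\beta\ge5$ is an integer. Take as bins the $\beta^d$ cubes of side $1/\beta$. Let $K_0(x,\cdot)$ be the exit law from the cube concentric with the bin of $x$ and twice as wide, and put $K=(K_0+K_0^2)/2$. After rescaling, the generator is the Laplacian plus a drift bounded by 1. Harnack's inequality [9, Theorem 8.20] then gives (a). Girsanov's theorem bounds below the probability of exiting into each adjacent bin, which gives (b) and (c). Here $\kappa$ depends only on $d$.

### 3.2. Variance bounds

Define

$$
\|g\|=\sum_r\mu(r)\sup_{B_r}|g|,\qquad W=\max_r\frac{\omega_0(r)}{\mu(r)}\ge1.
$$

If $f\ge0$ is constant on bins, then $\|f\|=\mu(f)$. If $f=Kg$ with $g\ge0$, as for a flux, then $\|f\|\le\mu(f)/\kappa$. In both cases (3) below bounds the *relative* variance.

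**Theorem 3.** *Let Assumption 2 hold. Run Algorithm 1 with any allocation that gives at least $m$ children to each occupied bin. Then for all $r$, $f$ and $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\omega_t(r)^2\le CW^2e^{Cn/m^2}\mu(r)^2, \tag{2}
$$

$$
T\operatorname{Var}\theta_T\le CW^2e^{Cn/m^2}\,\frac nm\,\|f\|^2. \tag{3}
$$

*There is $T_0$, depending only on $K$ and the bins, such that for $T\ge T_0$ both bounds hold with $W$ replaced by $1$.*

The allocation above the floor $m$ is arbitrary. In particular, a floor of $\sqrt n$ particles keeps the bound polynomial even if the remaining particles are allocated by a wrong Markov model.

**Theorem 4.** *Let Assumption 2 hold, and run Algorithm 1 with a fixed allocation satisfying $N(r)\ge m$ for all $r$. Then*

$$
\limsup_{T\to\infty}\left|T\operatorname{Var}\theta_T-\sigma^2_{\rm syn}\right|\le C\frac{\sqrt n}{m}\,e^{Cn/m^2}\,\sigma^2_{\rm syn}.
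$$

## 4. Example: mean first passage time over a barrier

### 4.1. Barrier chains

Take the states $0,\dots,L$, where $n=L+1\ge3$. From $x<L$ the chain steps up with probability $p_x$, steps down with probability $q_x$, and otherwise stays. We require $q_0=0$ and

$$
p_x\ge\kappa,\quad p_x+q_x\le1-\kappa\quad(0\le x<L),\qquad q_x\ge p_x+\kappa\quad(1\le x<L).
$$

At the top it is recycled: $K(L,0)=K(L,L)=1/2$. We call this a *barrier chain*. It satisfies Assumption 2 with one state per bin.

Let $f$ be the indicator of $L$, and let $\tau_x$ be the hitting time of $x$. The Hill relation reads

$$
\mu(L)=\frac{2}{2+\mathbb E_0\tau_L},
$$

so estimating the exponentially small number $\mu(L)$ amounts to estimating the mean first passage time. **In this section all the weight starts at $0$.**

Lemma 11 below shows that $\mu(x)v(x)\asymp\mu(L)$ for all $x$. Hence, for uniform allocation with $N=mn$,

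$$
\sigma^2_{\rm syn}\asymp\frac{n^2}{N}\mu(L)^2\asymp\frac{\mu(v)^2}{N}. \tag{4}
$$

The last expression is the optimal variance of [19]. Large-population theory therefore says that uniform allocation is already optimal up to a constant.

### 4.2. Capped allocations

Consider any scheme with the mutation step of Algorithm 1 whose selection step has the following properties.

- Children are copies of parents, and their weights are nonnegative and sum to 1.
- Given the past, the expected total weight of the children of each parent is the weight of that parent.
- There are deterministic integers $N(x)\ge1$ such that at most $N(x)$ children are placed at state $x$ in each generation.

We call such a scheme *capped*, with budget $N=\sum_xN(x)$. Its bins, resampling rule and weights are otherwise arbitrary, and may be adaptive. Every fixed allocation with one state per bin is capped. So is a fixed allocation with at most $k$ states per bin, with the budget multiplied by at most $k$.

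**Theorem 5.** *Run a capped scheme with budget $N$ on a barrier chain, and put $\Lambda=n^3/N^2$. Then*

$$
\liminf_{T\to\infty}T\operatorname{Var}\theta_T\ge c\,e^{c\Lambda}\,\frac{n^2}{N}\mu(L)^2. \tag{5}
$$

*Moreover, for every burn-in time $t_0\ge0$ and every $T\le e^{c\Lambda}$,*

$$
\mathbb P\left[\frac1T\sum_{t=t_0+1}^{t_0+T}\omega_t(L)\ge e^{-c\Lambda}\mu(L)\right]\le Ce^{-c\Lambda}. \tag{6}
$$

Here $\omega_t(x)$ is the total weight at $x$. If $N=mn$, then $\Lambda=n/m^2$, so (5) matches (3) in both the exponent and the prefactor, up to the constants. By (6), when $\Lambda$ is large, nearly every run returns a rate that is far too small.

### 4.3. Gain from optimized allocation

**Theorem 6.** *There is $C_0$, depending only on $\kappa$, with the following property. Run Algorithm 1 on a barrier chain with one state per bin, using optimized allocation with the exact value function and $N\ge C_0n$. Then for all $T\ge1$,*

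$$
T\operatorname{Var}\theta_T\le C\frac{n^2}{N}\mu(L)^2,\qquad |\mathbb E\theta_T-\mu(L)|\le C\frac nT\mu(L).
$$

**Corollary 7.** *On a barrier chain with one state per bin, compare uniform allocation with $m\ge C_0$ particles per bin and optimized allocation with $N=mn$. For all large $T$,*

$$
ce^{cn/m^2}\le\frac{\operatorname{Var}\theta_T^{\rm unif}}{\operatorname{Var}\theta_T^{\rm opt}}\le Ce^{Cn/m^2}.
$$

### 4.4. Scope of the results

Theorems 3 and 4 bound the variance. The mean of $\eta_t$ is $\eta_0K^t$, so they do not shorten the relaxation to steady state. Assumption 2 excludes bins that hide a slow variable, except at the price of a small $\kappa$. It also excludes Gaussian steps with a fixed time step.

Our uniform allocation is the usual one, with a fixed target per bin as in [10, 17]. The variant in [4] reassigns the particles of empty bins to occupied ones. That variant is covered by Theorem 3, but it has no useful deterministic caps, and we do not claim Theorem 5 for it.

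## 5. Mathematical analysis

### 5.1. Doob decomposition

We first recall the variance formulas of [2, 4]. Let $\mathcal F_t$ contain everything up to and including the $t$-th allocation. For an occupied bin, put $\nu_{t,r}=\eta_t(\,\cdot\mid B_r)K$. Given $\mathcal F_t$, the particles of generation $t+1$ are independent. Those coming from bin $r$ have law $\nu_{t,r}$ and weight $\omega_t(r)/N_t(r)$.

It follows that $\eta_{t+1}(g)-\eta_t(Kg)$ is a martingale difference with conditional variance

$$
\mathcal V_t(g)=\sum_{r\text{ occupied}}\frac{\omega_t(r)^2}{N_t(r)}\operatorname{Var}_{\nu_{t,r}}(g).
$$

Let $h_j=\sum_{k=0}^{j-1}K^kf$. Telescoping gives

$$
T\theta_T-\eta_0(Kh_T)=\sum_{t<T}\left[\eta_{t+1}(h_{T-t})-\eta_t(Kh_{T-t})\right],
$$

and similarly $\eta_t(g)-\eta_0(K^tg)=\sum_{s<t}[\eta_{s+1}(K^{t-1-s}g)-\eta_s(K^{t-s}g)]$. Therefore

$$
T^2\operatorname{Var}\theta_T=\sum_{t<T}\mathbb E\,\mathcal V_t(h_{T-t}), \tag{7}
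$$

$$
\sum_{t<T}\operatorname{Var}\eta_t(g)\le\sum_{t<T}\sum_{k\ge0}\mathbb E\,\mathcal V_t(K^kg). \tag{8}
$$

Define the seminorm $D_r(g)=\mu(r)\operatorname{Var}_{\nu_r}(g)^{1/2}$. By Assumption 2(a), $\kappa\nu_r\le K(x,\cdot)\le\kappa^{-1}\nu_r$ for $x\in B_r$. Hence $\nu_{t,r}\le\kappa^{-1}\nu_r$, and

$$
\mathcal V_t(g)\le\frac1\kappa\sum_{r\text{ occupied}}\frac{\omega_t(r)^2}{\mu(r)^2}\,\frac{D_r(g)^2}{N_t(r)}. \tag{9}
$$

Since $\sum_r\mu(r)\nu_r=\mu$, we also have $\|Kg\|\le\kappa^{-1}\mu(|g|)$. Thus $\|K^kg\|\le\kappa^{-1}\|g\|$ for all $k\ge0$.

### 5.2. Estimates for a single chain

Call $g\ge0$ *$a$-regular* if $g(x)\ge a\,g(x')$ whenever $x$ and $x'$ share a bin. Every bin charged by $\nu_r$ has $\nu_r$-mass at least $\kappa$. An $a$-regular function therefore satisfies

$$
g\le(a\kappa)^{-1}\nu_r(g)\qquad\nu_r\text{-almost everywhere}.
$$

Write $\bar g=\sum_r1_r\sup_{B_r}|g|$. This function is $1$-regular, and $\mu(\bar g)=\|g\|$.

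**Lemma 8.** *Under Assumption 2, for all $g$, all $r$ and all $k\ge0$,*

$$
\sum_sD_s(g)\le C\|g\|, \tag{10}
$$

$$
D_r(g)\le C\|g-Kg\|, \tag{11}
$$

$$
\sum_{j\ge0}D_r(K^jg)^2\le C\|g\|\,\|g-Kg\|, \tag{12}
$$

$$
\|K^kg-K^{k+1}g\|\le C(k+1)^{-1/2}\|g\|. \tag{13}
$$

*Proof.* Regularity gives $D_s(g)\le\kappa^{-1}\mu(s)\nu_s(\bar g)$. Summing over $s$ proves (10).

*Proof of (11).* Fix $r$, write $\nu=\nu_r$, and put

$$
e=\tfrac\kappa2 1_r,\qquad \tilde K(x,\cdot)=K(x,\cdot)-e(x)\nu,\qquad G_z=\sum_{k\ge0}z^k\tilde K^k\quad(|z|\le1).
$$

Then $K/2\le\tilde K\le K$, so $\tilde K$ maps nonnegative functions to $\kappa/2$-regular ones. Also $\tilde K1=1-e$ and $\tilde K^ne\ge(\kappa/2)^{n+1}$. Hence $\tilde K^k1\to0$ uniformly and geometrically, the series converges, and $G_1e=1$.

Stationarity reads $\mu=\mu\tilde K+\mu(e)\nu$, so $\nu G_1=\mu/\mu(e)$. Since $G_1\bar g$ is $\kappa/2$-regular,

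$$
|G_zg|\le G_1\bar g\le C\nu(G_1\bar g)\le C\|g\|/\mu(r)\qquad\nu\text{-a.e.} \tag{14}
$$

Let $\psi=g-Kg$. Then $(I-\tilde K)g=\psi+\nu(g)e$, so $g-\nu(g)=G_1\psi$. Now (14), applied to $\psi$, gives (11).

*Proof of (12).* Let $g_k=K^kg-\nu(K^kg)$, which tends to $0$ uniformly and geometrically. Define

$$
\hat g(z)=\sum_{k\ge0}z^kg_k,\qquad S_g(\alpha)=\mu(r)^2\,\nu\big(|\hat g(\mathrm e^{i\alpha})|^2\big).
$$

By Parseval's identity, the left side of (12) is $\frac1{2\pi}\int_{-\pi}^\pi S_g$. The main step is to prove

$$
\int_{-\epsilon}^{\epsilon}S_g(\alpha)\,d\alpha\le C\epsilon\|g\|^2\qquad(0<\epsilon\le\pi). \tag{15}
$$

For $k\ge1$, let $a_k(y)=\tilde K^{k-1}e(y)$ and $a_k=\int a_k(y)\,\nu(dy)$. These are the laws of the regeneration time started from $y$ and from $\nu$. Let $\Phi_y$ and $\Phi$ be their generating functions. By regularity, $a_k(y)\le Ca_k$ for $\nu$-a.e. $y$. Also $a_1\ge\kappa^2/2$, so $\operatorname{Re}(1-\Phi)>0$ on the closed unit disk except at $z=1$.

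For $|z|<1$, the function $R=\sum_kz^kK^kg$ satisfies $(I-z\tilde K)R=g+z\nu(R)e$. Thus $R(y)=G_zg(y)+\Phi_y(z)\nu(R)$. Integrating against $\nu$ determines $\nu(R)$, and we get

$$
\hat g(z)(y)=G_zg(y)-\frac{1-\Phi_y(z)}{1-\Phi(z)}\,\nu(G_zg). \tag{16}
$$

By continuity, (16) also holds for $z=\mathrm e^{i\alpha}$ with $0<|\alpha|\le\epsilon$. For such $z$, put

$$
\chi=\sum_{k>1/\epsilon}a_k,\qquad \ell=\sum_{k>1/\epsilon}a_k|1-z^k|.
$$

By Cauchy–Schwarz, $\ell^2\le\chi\sum_ka_k|1-z^k|^2=2\chi\operatorname{Re}(1-\Phi)$. For $k\le1/\epsilon$, the numbers $\sin k\alpha$ all have the same sign, and $|1-z^k|\le2|\sin k\alpha|$. Therefore

$$
\sum_{k\le1/\epsilon}a_k|1-z^k|\le2\Big|\sum_{k\le1/\epsilon}a_k\sin k\alpha\Big|\le2|\operatorname{Im}\Phi|+2\ell.
$$

It follows that $|1-\Phi_y|\le C\sum_ka_k|1-z^k|\le C(|1-\Phi|+\ell)$. With (14) and (16), this gives

$$
S_g(\alpha)\le C\|g\|^2\left(1+\chi\operatorname{Re}\frac1{1-\Phi(\mathrm e^{i\alpha})}\right).
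$$

The function $\operatorname{Re}(1-\Phi)^{-1}$ is positive and harmonic in the open disk. The Poisson kernel for the point $\mathrm e^{-\epsilon}$ is at least $c/\epsilon$ on $[-\epsilon,\epsilon]$. So Poisson's formula and Fatou's lemma give

$$
\chi\int_{-\epsilon}^\epsilon\operatorname{Re}\frac{1}{1-\Phi(\mathrm e^{i\alpha})}\,d\alpha\le\frac{C\epsilon\chi}{1-\Phi(\mathrm e^{-\epsilon})}\le C\epsilon,
$$

because $1-\Phi(\mathrm e^{-\epsilon})\ge(1-\mathrm e^{-1})\chi$. This proves (15).

For higher frequencies, use the identity $(1-z^{-1})\hat g=\hat\psi-z^{-1}g_0$. With (11), it gives $S_g(\alpha)\le C\alpha^{-2}(S_\psi(\alpha)+\|\psi\|^2)$. Apply (15) to $\psi$ on each dyadic range $2^j\epsilon\le|\alpha|\le\min(2^{j+1}\epsilon,\pi)$, and sum over $j\ge0$. The result is

$$
\int_{-\pi}^\pi S_g\le C\big(\epsilon\|g\|^2+\|\psi\|^2/\epsilon\big),
$$

where the second term is absent if $\epsilon=\pi$. Taking $\epsilon=\min(\pi,\|\psi\|/\|g\|)$ proves (12). If $\psi=0$, then $g$ is constant and there is nothing to prove.

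*Proof of (13).* Assumption 2(a) and (b) give $K^2\ge\kappa^2K$. Hence $K^2\ge\kappa^2KM$, where $M=(I+K)/2$. Write $K^2=\kappa^2KM+(1-\kappa^2)Q$. Then $Q$ is a Markov kernel that commutes with $K$ and preserves $\mu$.

On $L^1(\mu)$, the norm of $M^i(I-K)$ is at most

$$
2^{-i}\sum_l\left|\binom il-\binom i{l-1}\right|\le2(i+1)^{-1/2}.
$$

Expanding $K^{2j}$ by the binomial theorem, we see that $K^{2j}(I-K)$ has norm at most $2\mathbb E(X+1)^{-1/2}$, where $X$ is binomial with parameters $j$ and $\kappa^2$. This is at most $C(j+1)^{-1/2}$, since $\mathbb E(X+1)^{-1}\le\kappa^{-2}/(j+1)$. Take $j=\lfloor(k-1)/2\rfloor$ and use $\|Kg'\|\le\kappa^{-1}\mu(|g'|)$. This proves (13) for $k\ge1$, and the case $k=0$ is immediate. $\square$

**Lemma 9.** *Under Assumption 2, for every set $S$ of bins,*

$$
\sum_{r\in S}\sum_{k\ge0}D_r(K^kg)^2\le C\sqrt{|S|}\,\|g\|^2. \tag{17}
$$

*Proof.* Let $j=|S|\ge1$. By (10), (11) and (13),

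$$
\sum_rD_r(K^kg)^2\le\max_rD_r(K^kg)\sum_rD_r(K^kg)\le C(k+1)^{-1/2}\|g\|^2.
$$

So the terms with $k<j$ contribute at most $C\sqrt j\|g\|^2$. By (12) applied to $K^jg$, and (13), the terms with $k\ge j$ contribute at most $Cj^{-1/2}\|g\|^2$ for each of the $j$ bins. $\square$

Since $h_j-Kh_j=f-K^jf$, estimate (11) also gives

$$
D_r(h_j)\le C\|f\|\qquad\text{for all }r\text{ and }j. \tag{18}
$$

### 5.3. Second moments of the bin weights

Fix $\gamma\in[1/2,1)$. Define a probability measure on pairs of states, and its relative mass on each *cell* $B_r\times B_s$, by

$$
\Pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[\eta_t\otimes\eta_t],\qquad \rho(r,s)=\frac{\Pi(B_r\times B_s)}{\mu(r)\mu(s)}.
$$

**Proposition 10.** *In the setting of Theorem 3, $\max\rho\le CW^2e^{Cn/m^2}$. If $\gamma$ is close enough to $1$, depending only on $K$ and the bins, then $W$ can be replaced by $1$.*

*Proof.* We always have $\rho\le\kappa^{-2n}$, so we may assume $m\ge2\kappa^{-8}$. We will show that each constant-factor range of values of $\rho$ below its maximum is occupied by at least $cm^2$ diagonal cells.

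*Step 1: a balance inequality.* Let $P=K\otimes K$ and $\mu_2=\mu\otimes\mu$. For a function $F$ of pairs, put

$$
\Delta F(y,y')=F(y,y)+F(y',y')-F(y,y')-F(y',y),\qquad \mathcal D_r(F)=\tfrac12\mu(r)^2\nu_r^{\otimes2}(|\Delta F|).
$$

The seminorm $\mathcal D_r$ vanishes on constants. By Cauchy–Schwarz, $\mathcal D_r(g\otimes g')\le D_r(g)D_r(g')$. Conditional independence of the new particles gives

$$
\mathbb E[\eta_{t+1}^{\otimes2}(F)\mid\mathcal F_t]=\eta_t^{\otimes2}(PF)+\sum_{r\text{ occupied}}\frac{\omega_t(r)^2}{2N_t(r)}\nu_{t,r}^{\otimes2}(\Delta F).
$$

Multiply by $(1-\gamma)\gamma^{t+1}$, take expectations, and sum over $t$. This yields

$$
\Pi(F-\gamma PF)\le(1-\gamma)\eta_0^{\otimes2}(F)+\frac1{\kappa^2m}\sum_r\rho(r,r)\mathcal D_r(F). \tag{19}
$$

In this proof, call $F\ge0$ *regular* if $F(z)\ge\kappa^2F(z')$ whenever $z$ and $z'$ share a cell. The kernel $P$ maps nonnegative functions to regular ones. For regular $F$ and any cell $\Gamma$,

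$$
\kappa^2\rho(\Gamma)\mu_2(1_\Gamma F)\le\Pi(1_\Gamma F)\le\kappa^{-2}\rho(\Gamma)\mu_2(1_\Gamma F). \tag{20}
$$

Moreover, $F\le\kappa^{-4}\nu_r^{\otimes2}(F)$ everywhere on each cell charged by $\nu_r^{\otimes2}$. Therefore

$$
\mathcal D_r(F)\le\kappa^{-4}\mu_2(1_{B_r\times B_r}PF). \tag{21}
$$

*Step 2: the test function.* Let $\lambda\ge W^2$, and let $A>1$ be a constant to be chosen. Call a cell *high* if $\rho>A\lambda$, *low* if $\rho\le\lambda$, and *middle* otherwise. Suppose there is a high cell. There is also a low cell, because $\rho$ has $\mu_2$-mean 1. Let $S$ be the set of $r$ for which $B_r\times B_r$ is middle.

Let $(Z_k)$ be a chain with kernel $P$, and let $\sigma\ge0$ be its first time in a high or low cell. Set

$$
H(z)=\mathbb E_z[\gamma^\sigma;\,Z_\sigma\text{ is in a high cell}].
$$

Then $H=1$ on high cells, $H=0$ on low cells, and $H=\gamma PH$ on middle cells. So $H-\gamma PH=F_+-F_-$, where

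$$
F_+=1_{\rm high}P(1-\gamma H),\qquad F_-=\gamma1_{\rm low}PH.
$$

The functions $H$, $1-H$, $F_+$ and $F_-$ are regular. Integrating against $\mu_2$ gives

$$
J:=\mu_2(F_+)=\mu_2(F_-)+(1-\gamma)\mu_2(H)>0.
$$

By (20) and regularity,

$$
\Pi(F_+)\ge\kappa^2A\lambda J,\qquad \Pi(F_-)\le\kappa^{-2}\lambda J,\qquad (1-\gamma)\eta_0^{\otimes2}(H)\le\kappa^{-2}\lambda J. \tag{22}
$$

For a high diagonal cell, use $\mathcal D_r(H)=\mathcal D_r(1-H)$ and $P(1-H)\le F_+$. For a low one, use $PH\le2F_-$. Then (20) and (21) give

$$
\sum_{\rm high}\rho(r,r)\mathcal D_r(H)\le\kappa^{-6}\Pi(F_+),\qquad \sum_{\rm low}\rho(r,r)\mathcal D_r(H)\le2\kappa^{-4}\lambda J. \tag{23}
$$

*Step 3: the middle cells.* We claim that

$$
\sum_{r\in S}\mathcal D_r(H)\le C\sqrt{|S|}\,J. \tag{24}
$$

Let $\Psi=H-PH$. It equals $P(1-H)$ on high cells, $-PH$ on low cells, and $-(1-\gamma)PH$ on middle cells. Its mean is zero and its positive part is at most $F_+$, so $\mu_2(|\Psi|)\le2J$. By uniform ergodicity,

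$$
H=\mu_2(H)+\sum_{k\ge0}P^k\Psi, \tag{25}
$$

with uniform convergence.

We now write $\Psi$ as a mixture of products. On the cell $B_s\times B_{s'}$ we have $\Psi=\pm PF_{ss'}$ for some $F_{ss'}\ge0$. Choose jointly measurable densities

$$
g_{s,y}(x)=1_s(x)\frac{dK(x,\cdot)}{d\nu_s}(y)\in[0,1/\kappa],
$$

so that $\|g_{s,y}\|\le\mu(s)/\kappa$. Then

$$
\Psi=\sum_{s,s'}\pm\iint(g_{s,y}\otimes g_{s',y'})\,F_{ss'}(y,y')\,\nu_s(dy)\,\nu_{s'}(dy').
$$

For any $g$ and $g'$, Cauchy–Schwarz and Lemma 9 give

$$
\sum_{r\in S}\sum_k\mathcal D_r\big(P^k(g\otimes g')\big)\le\sum_{r\in S}\sum_kD_r(K^kg)D_r(K^kg')\le C\sqrt{|S|}\,\|g\|\,\|g'\|.
$$

Combining this with (25), we get

$$
\sum_{r\in S}\mathcal D_r(H)\le C\sqrt{|S|}\sum_{s,s'}\mu(s)\mu(s')(\nu_s\otimes\nu_{s'})(F_{ss'})=C\sqrt{|S|}\,\mu_2(|\Psi|).
$$

This proves (24).

*Step 4: counting.* Take $F=H$ in (19). Since $m\ge2\kappa^{-8}$, the high cells contribute at most $\Pi(F_+)/2$ to the right side. Move this term to the left, use (22)–(24), and divide by $\lambda J$. We obtain

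$$
\frac{\kappa^2}2A\le C_1+C_2A\frac{\sqrt{|S|}}m,
$$

where $C_1,C_2\ge1$ depend only on $\kappa$. Choose $A=4C_1/\kappa^2$. Then $|S|\ge cm^2$.

Now suppose that $\max\rho>A^jW^2$. Apply the above with $\lambda=A^iW^2$ for $0\le i<j$. The resulting sets $S$ are disjoint, so $jcm^2\le n$. This proves the first assertion.

Beyond $\lambda\ge1$, the condition $\lambda\ge W^2$ was used only for the last inequality in (22). The function $H$ takes both values $0$ and $1$. So (25) and uniform ergodicity bound $\sup|\Psi|$ below by a positive number depending only on $K$. Since $|\Psi|$ is regular, $\sup|\Psi|\le2\kappa^{-2n-2}J$. Hence $J\ge J_0>0$, where $J_0$ depends only on $K$ and the bins. If $1-\gamma\le J_0$, the last inequality in (22) holds for every $\lambda\ge1$. This proves the second assertion. $\square$

*Proof of Theorem 3.* Take $\gamma=T/(T+1)$. For $t<T$ we have $(1-\gamma)\gamma^t\ge1/(6T)$, so Proposition 10 gives (2). Inserting (2), (9) and (18) into (7) gives (3). The statement about $T_0$ follows from the second assertion of Proposition 10. $\square$

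### 5.4. Accuracy of the synthetic variance

*Proof of Theorem 4.* By (8), (9), (2) and Lemma 9, for $T\ge T_0$ and every $g$,

$$
\frac1T\sum_{t<T}\operatorname{Var}\eta_t(g)\le\varepsilon\|g\|^2,\qquad \varepsilon=C\frac{\sqrt n}me^{Cn/m^2}. \tag{26}
$$

The functions $h_j-j\mu(f)$ converge uniformly to a solution $h$ of the Poisson equation. So (7) gives

$$
T\operatorname{Var}\theta_T=\frac1T\sum_{t<T}\mathbb E\,\mathcal V_t(h)+o(1).
$$

Fix $r$ and put $g=h-\nu_r(h)$. Then

$$
\omega_t(r)^2\operatorname{Var}_{\nu_{t,r}}(h)=\eta_t(1_r)\,\eta_t(1_rK(g^2))-\eta_t(1_rKg)^2.
$$

The three random variables on the right have means converging to $\mu(r)$, $\mu(r)v(r)^2$ and $0$. The corresponding functions have norms at most $\mu(r)$, $C\mu(r)v(r)^2$ and $C\mu(r)v(r)$. By (26) and Cauchy–Schwarz, the time-averaged expectation of the last display is within $C\varepsilon\mu(r)^2v(r)^2+o(1)$ of $\mu(r)^2v(r)^2$. Divide by $N(r)$ and sum over $r$. $\square$

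### 5.5. Optimized allocation on a barrier

From now on $K$ is a barrier chain, and $D_x$, $v$ and $\|\cdot\|$ refer to bins with one state each. Let $\phi(x)=1+\mathbb E_0\tau_x$.

**Lemma 11.** *We have $\phi-K\phi=f/\mu(L)-1$. For all $x$,*

$$
v(x)\asymp\mu(L)\phi(x),\qquad \mu(x)\phi(x)\asymp1.
$$

*In particular $\mu(0)\ge c$, $\|\phi\|\le Cn$ and $\|\phi-K\phi\|\le2$.*

*Proof.* For $x<L$, let $t_x=\mathbb E_x\tau_{x+1}=\phi(x+1)-\phi(x)$, and set $t_{-1}=0$. First-step analysis gives $p_xt_x=1+q_xt_{x-1}$. Thus $\phi-K\phi=-1$ below $L$. At $L$ it equals $(\phi(L)-1)/2$. Since its $\mu$-mean is zero, we obtain the first assertion and the Hill relation. So we may take $h=\mu(L)\phi$.

The recursion gives $1\le t_0\le1/\kappa$, and $(1+\kappa)t_{x-1}\le t_x\le2t_{x-1}/\kappa$ for $1\le x<L$. Hence $t_x\asymp\phi(x)$. After one step from $x<L$, the function $\phi$ changes by $t_x$, $0$ or $-t_{x-1}$, and the first two outcomes each have probability at least $\kappa$. So $v(x)\asymp\mu(L)\phi(x)$. This also holds at $L$, where $v(L)=\mu(L)(\phi(L)-1)/2$.

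Now (11), applied to $\phi$, gives $\mu(x)\phi(x)\le C$. For the reverse bound, let $x<L$. Because of the downward drift, the chain started at $x+1$ hits $\{x,L\}$ in mean time at most $1/\kappa$. Kac's formula for the mean return time then gives

$$
1/\mu(x)\le1+t_{x-1}+1/\kappa+2+\mathbb E_0\tau_x\le C\phi(x).
$$

For $x=L$, use the Hill relation. $\square$

*Proof of Theorem 6.* For $N\ge2n$, (1) and Lemma 11 give

$$
\frac{\omega_t(x)^2}{N_t(x)}\le\frac CN\,\frac{\omega_t(x)\,\eta_t(\phi)}{\phi(x)}.
$$

So (9) becomes

$$
\mathcal V_t(g)\le\frac CN\eta_t(\phi)\sum_x\omega_t(x)\phi(x)D_x(g)^2. \tag{27}
$$

By (12), $\sum_kD_x(K^k\phi)^2\le Cn$. Also

$$
\mathbb E\eta_t(\phi)=K^t\phi(0)\le\mu(\phi)/\mu(0)\le Cn.
$$

Let $\mathcal S=\sum_{t<T}\mathbb E[\eta_t(\phi)^2]$, which is finite. Then (8) and (27) give

$$
\mathcal S\le CTn^2+\frac{Cn}N\mathcal S.
$$

If $C_0$ is large enough, it follows that $\mathcal S\le CTn^2$. By (7), (18) and (27), $T^2\operatorname{Var}\theta_T\le C\mu(L)^2\mathcal S/N$, which is the variance bound. Finally,

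$$
T(\mathbb E\theta_T-\mu(L))=\mu(L)\big(K\phi(0)-K^{T+1}\phi(0)\big),
$$

which is at most $Cn\mu(L)$ in absolute value. $\square$

### 5.6. Fractional moments of capped schemes

**Proposition 12.** *For a capped scheme on a barrier chain, started at $0$, and for all $y\ge L/2$ and $t\ge0$,*

$$
\mathbb E\sqrt{\omega_t(y)/\mu(y)}\le Ce^{-c\Lambda}.
$$

*Proof.* The idea is that weight reaches $y$ along narrow tubes in space and time. A capped scheme has so few particles in a tube that one ascending line noticeably shifts their total displacement.

Put $m=N/n\ge1$, so that $\Lambda=n/m^2$. We will choose an integer $R_0\ge1$, and then $A\ge R_0+4$, both depending only on $\kappa$. Set

$$
w=\lceil Am\rceil,\qquad \ell=w^2,\qquad b=\lfloor(y-1)/\ell\rfloor,\qquad x_j=y-j\ell\quad(0\le j\le b).
$$

If $b<6$, then $\Lambda\le C$, and the claim follows from $\mathbb E\omega_t(y)=K^t(0,y)\le\mu(y)/\mu(0)$. So assume $b\ge6$. Then $n\le3b\ell$.

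*Step 1: the reversed chain.* Let $K^*(x,x')=\mu(x')K(x',x)/\mu(x)$. Balancing the flux across the cut between $x$ and $x+1$ gives

$$
\mu(x)p_x-\mu(x+1)K(x+1,x)=\mu(L)/2.
$$

Hence $K^*(x,x-1)\ge q_x$ and $K^*(x,x+1)\le p_x$ for $1\le x<L$, while $K^*(L,L-1)=1/2$. So away from $0$, the reversed chain moves by at most one site and has drift at most $-\kappa$.

Let $d(x)$ be its mean time to reach $0$ from $x$. Then $1\le d(x)-d(x-1)\le1/\kappa$. Let $(Y_u)$ be the reversed chain started at $y$. Until it hits $0$,

$$
M_u=d(Y_u)+u
$$

is a martingale with increments bounded by $2/\kappa$.

Let $\sigma_j$ be the time at which $Y$ first hits $x_j$, and let $k_j=\lfloor\sigma_j/w\rfloor$. Let $R_j$ be the least positive integer such that $|M_u-M_{\sigma_{j-1}}|\le R_jw$ for $\sigma_{j-1}\le u\le\sigma_j$. The *type* of the path is $\mathbf a=(R_j,k_j)_{1\le j\le b}$.

The $R_j$ are independent, by the strong Markov property. For $\sigma_{j-1}\le u\le\sigma_j$ we have

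$$
M_u-M_{\sigma_{j-1}}\ge u-\sigma_{j-1}-\ell/\kappa.
$$

So if $R_j>R$, the martingale stopped at $\sigma_j$ moves by more than $Rw$ within $\ell/\kappa+Rw+1\le CRw^2$ steps of $\sigma_{j-1}$. The maximal Azuma–Hoeffding inequality gives $\mathbb P[R_j>R]\le2e^{-cR}$.

A forward path $X_0=0,\dots,X_t=y$ has a type through its reversal $Y_u=X_{t-u}$, which visits every $x_j$. Reversing time gives

$$
\mathbb P_0[X_t=y,\ \text{type }\mathbf a]\le\frac{\mu(y)}{\mu(0)}\prod_{j=1}^bC_1e^{-c_1R_j}. \tag{28}
$$

Here $c_1>0$ and $C_1\ge1$ do not depend on $A$ or $R_0$. Also

$$
|\sigma_j-\sigma_{j-1}-d(x_{j-1})+d(x_j)|\le R_jw.
$$

So, given $k_{j-1}$ and $R_j$, at most $2R_j+2$ values of $k_j$ are possible.

*Step 2: tubes.* For $2\le j\le b$, let $I_j=\{x_j,\dots,x_{j-2}-1\}$. This set lies in $\{1,\dots,L-1\}$, and each state belongs to at most two such sets. Call $j$ *cheap* if $\sum_{x\in I_j}N(x)\le6N/b$. At least $b-1-b/3\ge b/2$ indices are cheap, and for these the sum is at most $18m\ell$.

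Fix a type $\mathbf a$ realized by a forward path from $0$ to $y$ of length $t$. Call $j$ *active* if it is cheap and $R_j\le R_0$. Let $b'$ be the number of active indices. For active $j$, let $\mathcal T_j$ be the set of pairs $(u,x)$ such that

$$
(k_{j-1}+1)w<u\le k_jw,\qquad x\in I_j,\qquad |d(x)+u-d(x_{j-1})-k_{j-1}w|\le(R_0+1)w.
$$

The time ranges of different tubes $\mathcal T_j$ are disjoint. Each $x$ occurs in $\mathcal T_j$ for at most $5R_0w$ values of $u$. Hence

$$
\sum_{(u,x)\in\mathcal T_j}N(x)\le V:=90R_0mw^3. \tag{29}
$$

Every path of type $\mathbf a$ has $(u,Y_u)\in\mathcal T_j$ throughout the time range of $\mathcal T_j$. Indeed, this range lies in $(\sigma_{j-1},\sigma_j]$. On that interval, the definitions of $R_j$ and $k_{j-1}$ give the third condition. They also give $x_j\le Y_u\le x_{j-1}+R_0w<x_{j-2}$, which is the second.

Let $\mathcal T$ be the union of the tubes, and define the centered displacement

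$$
\zeta_s(x,x')=\begin{cases}x'-x-p_x+q_x,&(t-s,x)\in\mathcal T,\\0,&\text{otherwise}.\end{cases}
$$

Recall that $q_x\ge p_x$ in the tubes. So along a path of type $\mathbf a$, tube $j$ contributes at least

$$
Y_{(k_{j-1}+1)w}-Y_{k_jw}\ge(x_{j-1}-w)-(x_j+w)\ge\ell/2
$$

to the sum of the $\zeta_s$. Thus

$$
\sum_{s<t}\zeta_s(X_s,X_{s+1})\ge b'\ell/2. \tag{30}
$$

*Step 3: change of measure.* Write $\hat\xi_s^i$ for the children at step $s$. Let

$$
U_k=\sum_{s<k}\sum_i\zeta_s(\hat\xi_s^i,\xi_{s+1}^i),\qquad V_s=\sum_{x:(t-s,x)\in\mathcal T}N(x).
$$

Given the $s$-th selection, the terms with index $s$ are independent and centered, and each takes values in an interval of length 2. At most $V_s$ of them are not identically zero. For $\lambda>0$, Hoeffding's lemma and (29) give

$$
\mathbb E\,e^{\lambda U_t}\le e^{\lambda^2b'V/2}. \tag{31}
$$

Fix a path $X_0,\dots,X_t$ of type $\mathbf a$. Let $Z_s$ be the total weight of the particles in generation $s$ whose ancestral line is $X_0,\dots,X_s$. Then $Z_0=1$, and

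$$
\mathbb E[Z_{s+1}e^{-\lambda U_{s+1}}]\le K(X_s,X_{s+1})\,e^{-\lambda\zeta_s(X_s,X_{s+1})}\,e^{\lambda^2V_s/2}\,\mathbb E[Z_se^{-\lambda U_s}].
$$

To see this, condition on the $s$-th selection and write $Z_{s+1}$ as a sum over the children on the line. Each such child contributes its weight times the first two factors on the right. All the other children together contribute at most the third factor, by Hoeffding's lemma. Unbiasedness of selection then replaces the total weight of the children on the line by $Z_s$.

Let $Z^{\mathbf a}$ be the part of $\omega_t(y)$ carried by lines of type $\mathbf a$. Iterating the last inequality, using (30), and summing over paths gives

$$
\mathbb E[Z^{\mathbf a}e^{-\lambda U_t}]\le e^{b'(\lambda^2V/2-\lambda\ell/2)}\,\mathbb P_0[X_t=y,\ \text{type }\mathbf a].
$$

Combine this with (31) by Cauchy–Schwarz, and take $\lambda=\ell/(4V)$. We get

$$
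\mathbb E\sqrt{Z^{\mathbf a}}\le e^{-b'\ell^2/(32V)}\,\mathbb P_0[X_t=y,\ \text{type }\mathbf a]^{1/2},\qquad \frac{\ell^2}{32V}\ge\frac A{2880R_0}. \tag{32}
$$

*Step 4: summing over types.* Put

$$
s_R=(2R+2)\big(C_1e^{-c_1R}\big)^{1/2},\qquad \Sigma=\sum_{R\ge1}s_R+1.
$$

We have $\sqrt{\omega_t(y)}\le\sum_{\mathbf a}\sqrt{Z^{\mathbf a}}$. By (28) and (32), the expectation of this sum is at most $\sqrt{\mu(y)/\mu(0)}$ times a product with one factor for each $j$. Every factor is at most $\Sigma$. The factor for a cheap $j$ is at most

$$
e^{-A/(2880R_0)}\Sigma+\sum_{R>R_0}s_R.
$$

Choose $R_0$, and then $A$, so that this is at most $e^{-2}/\Sigma$. Since at least half of the indices are cheap, the product is at most $e^{-b}$. Finally, $b\ge n/(3\ell)\ge c\Lambda$ and $\mu(0)\ge c$. $\square$

*Proof of Theorem 5.* Let $c_0$ be the constant in the exponent of Proposition 12, and let $\bar\theta$ be the average in (6). Subadditivity of the square root gives

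$$
\mathbb E\sqrt{\bar\theta/\mu(L)}\le C\sqrt T\,e^{-c_0\Lambda}.
$$

Markov's inequality now gives (6) with $c=c_0/2$.

For (5), keep only the mutation terms in the Doob decomposition of $T\theta_T$. This is valid for any unbiased selection step, and gives

$$
T^2\operatorname{Var}\theta_T\ge\sum_{t<T}\mathbb E\sum_i(\hat\omega_t^i)^2\operatorname{Var}_{K(\hat\xi_t^i,\cdot)}(h_{T-t})\ge\sum_{t<T}\sum_y\frac{\mathbb E\,\omega_t(y)^2}{N(y)}\operatorname{Var}_{K(y,\cdot)}(h_{T-t}).
$$

Here the $\hat\omega_t^i$ are the children's weights. The second inequality uses Cauchy–Schwarz over the children at $y$, followed by Jensen's inequality for the selection step.

By Hölder's inequality, $\mathbb E\,\omega_t(y)^2\ge(\mathbb E\,\omega_t(y))^3/(\mathbb E\sqrt{\omega_t(y)})^2$. Since $\mathbb E\,\omega_t(y)\to\mu(y)$, Proposition 12 gives

$$
\liminf_{t\to\infty}\mathbb E\,\omega_t(y)^2\ge ce^{c\Lambda}\mu(y)^2\qquad(y\ge L/2).
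$$

Also $\operatorname{Var}_{K(y,\cdot)}(h_j)\to v(y)^2$, and $\mu(y)v(y)\ge c\mu(L)$ by Lemma 11. Since $\sum_{y\ge L/2}1/N(y)\ge n^2/(4N)$, we obtain (5). $\square$

*Proof of Corollary 7.* Theorems 3 and 5 bound the variance of uniform allocation from above and below. Theorem 6 bounds the variance of optimized allocation from above. For the remaining lower bound, which is that of [19], Cauchy–Schwarz gives $\mathcal V_t(h)\ge\eta_t(v)^2/N$. By (7) and Jensen's inequality, $\liminf_TT\operatorname{Var}\theta_T^{\rm opt}\ge\mu(v)^2/N$. Now use (4). $\square$
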